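\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{The Memory Needed to Detect Attacks on Ergodic Cyber-Physical Systems
with a Single Time Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arbitrary sensor attacks on a system whose nominal output is
asymptotically mean stationary and ergodic. The criterion of Marelli, Sui, Fu
and Lu asks that all finite-dimensional empirical distribution functions
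converge to their nominal values. We show that it does not characterize their
notion of stealthiness, but that, with convergence in probability, it
characterizes a weak version of that notion. Our main result says when this
uncountable family of tests is equivalent to a single test, on the time average
of a bounded continuous causal score whose memory fades at a prescribed rate.
The condition is necessary and sufficient, for every such output and every
rate. For stable linear Gaussian systems in steady state with nonsingular
measurement noise, memory of order $1/n$ suffices and memory $o(1/n)$ does not.
For these systems, the supremum of the drifts that such scores with asymptotic
memory $\kappa/n$ achieve against a stationary attack is exactly $\kappa$ times
its Kullback--Leibler rate. For a family of nonlinear systems with persistent
disturbances, the threshold is set by the expected duration of the longest
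disturbance.
\end{abstract}

\section{Introduction}

Power grids, water networks and other cyber-physical systems are monitored
through communication links. An attacker who controls such a link can replace
the measurements. For noise-free linear systems, Pasqualetti \emph{et al.}
described the attacks that no monitor can detect~\cite{PDB}. With noise,
detection becomes a statistical question. Mo and Sinopoli studied the damage
caused by attacks that evade a $\chi^2$ detector~\cite{MS}. Bai \emph{et al.}
measured stealthiness against arbitrary detectors by a Kullback--Leibler (KL)
rate~\cite{BPG}.

Marelli, Sui, Fu and Lu considered arbitrary attacks on systems whose output is
asymptotically mean stationary (AMS), ergodic and absolutely
continuous~\cite{MSFL}. Their main theorem states that an attack is
asymptotically stealthy if and only if, for every block length, the empirical
distribution function of the received blocks converges to the nominal one at
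every point. This is an uncountable family of tests. Their algorithm keeps
finitely many of them, and they observe that some attacks then escape.

One would like to replace the whole family by one test of the same form as the
$\chi^2$ test: give each sample a score, which may depend on the past, and
check that the average score tends to zero. We call a score \emph{complete} if
this single test is equivalent to the whole family. Its cost is its memory,
that is, the largest effect $\var_n f$ that the samples older than the last $n$
can have on the current score $f$.

What is known about such scores comes from ergodic optimization. Jenkinson
proved that every ergodic measure is the unique maximizing measure of some
continuous function~\cite{Jen}; see also~\cite{IP}. This yields a complete
score, with no bound on its memory. Recently, Huang \emph{et al.} constructed
such a function explicitly for Haar measures~\cite{HJLZ}, and Hedges gave a
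computable version of Jenkinson's theorem~\cite{Hed}. In the other direction,
summable memory is impossible for measures of full support~\cite{Bou,Mor}, and
summability is the sharp hypothesis of the Ma\~n\'e lemma behind this
obstruction~\cite{JZ}. Bochi asked which measures are uniquely maximizing
within a prescribed regularity class~\cite[\S1]{Boc}. To our knowledge, these
works leave open which non-summable memories suffice for a given law.

We settle this question. For every AMS ergodic output and every positive
sequence $a_n\downarrow0$, Theorem~\ref{thm:main} gives a necessary and
sufficient condition on the nominal law for the existence of a complete score
with $\var_nf\le a_n$. It needs neither absolute continuity nor mixing. We
evaluate the condition in terms of $V(n)=a_1+\dots+a_n$ for three classes of
systems in steady state. For stable linear Gaussian systems and for
geometrically ergodic nonlinear systems, both with nondegenerate measurement
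noise, it reads $\liminf V(n)/\log n>0$. For a family of systems with
persistent disturbances, $\log n$ is replaced by the expected longest duration
among $n$ disturbances. In the linear Gaussian case we also find the exact
trade-off between memory and sensitivity (Theorem~\ref{thm:gauss}).

A correction is needed first. The ``if'' half of \cite[Th.~1]{MSFL} fails for
the definition of stealthiness given there, and no other condition on a single
realization can repair it. Our theorem therefore concerns the empirical
criterion of~\cite{MSFL} and a weak form of stealthiness.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the
problem. Section~\ref{sec:detect} discusses stealthiness.
Section~\ref{sec:main} contains the general theorem and the linear Gaussian
case. Section~\ref{sec:examples} treats the nonlinear examples,
Section~\ref{sec:alg} derives an alarm rule, and Section~\ref{sec:concl}
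concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
Let $\mathbb K=[-\infty,\infty]^D$ and $\mathbb X=\mathbb K^{\mathbb Z}$, which
is compact and metrizable. Let $q$ be the shift, $(qu)_t=u_{t+1}$. A
\emph{signal} is a point $u\in\mathbb X$ with finite entries and $u_t=0$ for
$t\le0$. Processes indexed by $t\ge1$ are regarded as random signals. We write
$\M$ for the weakly compact convex set of $q$-invariant probability measures on
$\mathbb X$. For $\nu\in\M$, we put $\nu(f)=\int f\,d\nu$ and let $\nu_n$ be
the law of $(u_1,\dots,u_n)$. Time intervals consist of integers, $\|\cdot\|$
is the supremum norm, $s^+=\max(s,0)$, and
\[
S_Af=\sum_{t\in A}f\circ q^t,\qquad S_Tf=S_{[1,T]}f .
\]
A \emph{window function} of length $L$ is a continuous function of
$(u_{1-L},\dots,u_0)\in\mathbb K^L$. Window functions separate the measures in
$\M$.
\end{notation}

If $T_k\to\infty$ and $u^k\in\mathbb X$, every limit point of the empirical
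measures $T_k^{-1}\sum_{t=1}^{T_k}\delta_{q^tu^k}$ lies in $\M$. We say that
$u$ \emph{generates} $\nu$ if $T^{-1}\sum_{t=1}^T\delta_{q^tu}\to\nu$.

\begin{defn}
An $\mathbb R^D$-valued process $y$ is \emph{AMS} if
$T^{-1}\sum_{t=1}^T\Pb((y_{t+1},y_{t+2},\dots)\in S)$ converges for every Borel
set $S\subseteq(\mathbb R^D)^{\mathbb N}$. The limit is a stationary law, whose
two-sided extension $\mu\in\M$ is the \emph{stationary mean} of $y$. The
process is \emph{ergodic} if every shift-invariant event has probability $0$
or $1$.
\end{defn}

If $y$ is AMS and ergodic, then $\mu$ is ergodic and $y$ generates $\mu$ with
probability one (w.p.1)~\cite[Lemma~7.13, Th.~8.1]{Gray}. For a system in
steady state, $\mu$ is the law of the two-sided output.

\section{Problem description}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=\mathsf F_t(x_t,w_t),\qquad y_t=\mathsf G_t(x_t,v_t)\in\mathbb R^D,
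\end{equation}
with measurable maps $\mathsf F_t,\mathsf G_t$ and noises $w,v$. Throughout,
$y$ is AMS and ergodic, with stationary mean $\mu$. An \emph{attack} replaces
$y$ by an arbitrary $\mathbb R^D$-valued process $z$. This includes the causal
measurable attacks of~\cite{MSFL}.

With $\preceq$ denoting the entrywise order, put, for $\rho\in\mathbb R^{LD}$,
\[
F_T^{(L)}(\rho)=\frac1T\sum_{t=1}^T\mathbf 1\{(z_t,\dots,z_{t+L-1})\preceq\rho\},
\qquad F_\star^{(L)}(\rho)=\mu\{(u_1,\dots,u_L)\preceq\rho\}.
\]
The criterion of \cite[Th.~1]{MSFL} is that, w.p.1,
\begin{equation}\label{eq:cdf}
F_T^{(L)}(\rho)\to F_\star^{(L)}(\rho)\quad\text{for every $L$ and every
continuity point $\rho$ of }F_\star^{(L)}.
\end{equation}
Under the absolute continuity assumed there, every $\rho$ is a continuity
point. A signal satisfies~\eqref{eq:cdf} if and only if it generates $\mu$.
Countably many pairs $(L,\rho)$ suffice for this, so it does not matter whether
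the exceptional null set may depend on $(L,\rho)$.

\begin{defn}
A \emph{score} is a continuous function $f:\mathbb X\to\mathbb R$ that depends
only on $(u_t)_{t\le0}$. It is \emph{complete} if, for every signal $u$, we
have $S_Tf(u)/T\to0$ if and only if $u$ satisfies~\eqref{eq:cdf}.
\end{defn}

\begin{defn}
A \emph{profile} is a nonincreasing sequence $a=(a_n)_{n\ge1}$ of positive
numbers tending to zero. A score \emph{has memory} $a$ if, for all $n\ge1$,
\[
\var_nf:=\sup\{|f(u)-f(u')|:\ u_t=u'_t\text{ for }-n<t\le0\}\le a_n .
\]
We put $V(0)=0$ and $V(n)=a_1+\dots+a_n$, and interpolate linearly between
integers.
\end{defn}

The function $V$ is increasing and concave, $V(T)=o(T)$, and $V(cs)\le cV(s)$
for $c\ge1$. By uniform continuity, every score has memory $a$ for some profile
$a$ and is a uniform limit of window functions.

\begin{problem}
Given $\mu$ and $a$, decide whether there is a complete score with memory $a$.
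\end{problem}

\section{Asymptotic detectability}\label{sec:detect}

In~\cite{MSFL}, an attack is called asymptotically stealthy if
\begin{equation}\label{eq:setwise}
\frac1T\sum_{t=1}^T\Big[\Pb\big((z_{t+1},z_{t+2},\dots)\in S\big)
-\Pb\big((y_{t+1},y_{t+2},\dots)\in S\big)\Big]\to0
\quad\text{for every Borel set }S .
\end{equation}
This property cannot be read from a realization.

\begin{prop}\label{prop:no}
Suppose that every $y_t$ has a density. Then some causal attack
satisfies~\eqref{eq:cdf} surely and violates~\eqref{eq:setwise}. Moreover,
there is no Borel set $\mathcal G$ such that, for all causal attacks,
\eqref{eq:setwise} is equivalent to $\Pb(z\in\mathcal G)=1$.
\end{prop}

\begin{IEEEproof}
Let the attacker send a fixed signal $u$. Let $S$ be the set of sequences whose
first sample belongs to the countable set $\{u_t:t\ge1\}$. Every term
in~\eqref{eq:setwise} equals $1$, so~\eqref{eq:setwise} fails. Choosing $u$ to
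generate $\mu$ proves the first claim. If $\mathcal G$ existed, the choice
$z=y$ would show that it contains a signal $u$, and sending this $u$ would give
a contradiction.
\end{IEEEproof}

The step that fails in~\cite{MSFL} is its Lemma~1, which asserts that every
Borel set has a null boundary. A countable dense set is a counterexample. We
use the following notion instead.

\begin{defn}
An attack is \emph{weakly stealthy} if $\E[S_Tg(z)-S_Tg(y)]/T\to0$ for every
window function $g$.
\end{defn}

Under absolute continuity, this is~\eqref{eq:setwise} restricted to the
orthants that appear in~\eqref{eq:cdf}.

\section{A necessary and sufficient condition for detection with a single
average}\label{sec:main}

We treat the system~\eqref{eq:sys} in Section~\ref{sub:general}, and linear
Gaussian systems in Section~\ref{sub:gauss}.

\subsection{The general case}\label{sub:general}

The \emph{gaps} of a finite set $A\subset\mathbb Z$ are the bounded maximal
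intervals of $\mathbb Z\setminus A$. For a profile $a$, put
\[
W(A)=\sum_{G\text{ gap of }A}V(|G|),\qquad
\Gamma_T(g,K)=\max_{A\subseteq[1,T]}\big[S_Ag-KW(A)\big]\ge0 .
\]
Thus $\Gamma_T$ is a cumulative sum statistic that may skip any stretch of $n$
samples at the price $KV(n)$. Statistics with such gap penalties are familiar
in sequence alignment~\cite{Chan}.

\begin{defn}
The law $\mu$ satisfies the \emph{gap condition} for $a$ if, for every window
function $g$ with $\mu(g)<0$, there is $K>0$ such that
$\mu(\Gamma_T(g,K))=o(T)$.
\end{defn}

\begin{thm}\label{thm:main}
Let $y$ be AMS and ergodic, with stationary mean $\mu$.
\begin{enumerate}
\item[(a)] For every profile $a$, a complete score with memory $a$ exists if
and only if $\mu$ satisfies the gap condition for $a$. This is the case for at
least one profile.
\item[(b)] Let $f$ be a complete score. An attack $z$ is weakly stealthy if and
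only if
\begin{equation}\label{eq:one}
\frac1T\sum_{t=1}^Tf(q^tz)\to0
\end{equation}
in probability, and if and only if~\eqref{eq:cdf} holds in probability.
Also, \eqref{eq:cdf} holds w.p.1 if and only if~\eqref{eq:one} holds w.p.1.
\end{enumerate}
\end{thm}

The main content is the equivalence in (a). The last sentence of (a) follows
from Jenkinson's theorem. The proof uses four lemmas. The first shows that
completeness forces the average score to have a definite sign.

\begin{defn}
A score $f$ is \emph{exposing} if $\mu(f)=0$ and $\nu(f)>0$ for all
$\nu\in\M\setminus\{\mu\}$.
\end{defn}

\begin{lem}\label{lem:sign}
A score $f$ is complete if and only if $f$ or $-f$ is exposing.
\end{lem}

\begin{IEEEproof}
We have $S_Tf(u)/T\to0$ exactly when $\nu(f)=0$ for every limit point $\nu$ of
the empirical measures of $u$. If $f$ or $-f$ is exposing, this says that $u$
generates $\mu$.

Conversely, let $f$ be complete. Some signal generates $\mu$, so $\mu(f)=0$.
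Let $\nu^1,\nu^2\ne\mu$ be ergodic, possibly equal, and let $u^1,u^2$ generate
them. Fix $\lambda\in[0,1]$. For $k=1,2,\dots$, concatenate the first
$\lfloor\lambda k\rfloor$ samples of $u^1$ and the first
$k-\lfloor\lambda k\rfloor$ samples of $u^2$. Then clip each entry at time $t$
to $[-t,t]$, which moves the sample by a vanishing distance in $\mathbb K$. The
resulting signal generates $\nu=\lambda\nu^1+(1-\lambda)\nu^2$. Since $\mu$ is
an extreme point of $\M$, we have $\nu\ne\mu$, and completeness gives
$\nu(f)\ne0$. Hence the integral of $f$ is nonzero and of constant sign on the
ergodic measures other than $\mu$. The ergodic decomposition extends this to
$\M\setminus\{\mu\}$.
\end{IEEEproof}

Let $\tilde S_nf(u)$ be the value of $S_nf$ after all $u_t$ with $t\le0$ are
set to zero. It depends only on $u_1,\dots,u_n$. Part (i) of the next lemma is
the standard closing argument, cf.~\cite[Prop.~4.1]{JZ}. Part (ii) is a
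quantitative counterpart of Morris's theorem on the subordination
principle~\cite{Mor}.

\begin{lem}\label{lem:tail}
Let $f$ be exposing, with memory $a$. For every $n\ge1$:
\begin{enumerate}
\item[(i)] $|S_nf-\tilde S_nf|\le V(n)$ and $S_nf\ge-V(n)$ on $\mathbb X$;
\item[(ii)] if $p=\mu\{S_nf\ge b\}>0$, then $b\le V(n/p)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) If $u$ and $u'$ agree on $[1,n]$, then
$|S_nf(u)-S_nf(u')|\le\sum_{t=1}^n\var_tf\le V(n)$. This gives the first bound.
For the second, take $u'$ of period $n$. Then $S_nf(u')/n$ is the integral of
$f$ for an invariant measure, so it is nonnegative.

(ii) Cut $[1,kn]$ into $k$ blocks of length $n$, and let $r$ be the number of
blocks on which the sum of $f$ is at least $b$. The remaining times form $r+1$
intervals, possibly empty. By (i) and the concavity of $V$,
\[
S_{kn}f\ge rb-(r+1)V\big(kn/(r+1)\big).
\]
The map $s\mapsto sV(kn/s)$ is concave, $\mu(r)=kp$ and $\mu(f)=0$. Jensen's
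inequality gives $kpb\le(kp+1)V(kn/(kp+1))$. Divide by $kp$ and let
$k\to\infty$.
\end{IEEEproof}

\begin{lem}\label{lem:dom}
Let $f$ be exposing and let $g$ be a window function with $\mu(g)<0$. There are
$K,C>0$ such that $S_ng\le KS_nf+C$ on $\mathbb X$, for all $n$.
\end{lem}

\begin{IEEEproof}
The compact set $\{\nu\in\M:\nu(g)\ge0\}$ does not contain $\mu$, so $\nu(f)$
is bounded away from zero on it. Hence, for large $K$, we have $\nu(g-Kf)<0$
for all $\nu\in\M$. If $\max S_n(g-Kf)>0$ for infinitely many $n$, a limit
point of the corresponding empirical measures contradicts this. The finitely
many other $n$ are absorbed in $C$.
\end{IEEEproof}

The next lemma builds scores. Each block of data is assigned a nonnegative
charge. Charges are pooled along a binary tree, and a limited amount is
refunded at each level. For constant $c_j$, the recursion is that of the
Derrida--Retaux model~\cite{CEGM,DR}. Repeated averaging and positive parts are
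also used, in a different construction, in~\cite{HJLZ}.

\begin{notation}
Fix $m\ge1$ and put $N_j=2^jm$. A \emph{$j$-block} is an interval
$[iN_j+1,(i+1)N_j]$, $i\ge0$. For a set $B$ of $0$-blocks, $\#_jB$ is the
number of $j$-blocks that contain a member of $B$. We write $u_I$ for the
restriction of $u$ to an interval $I$.
\end{notation}

\begin{lem}\label{lem:tree}
Let $H_0:\mathbb K^m\to[0,\infty)$ be continuous, and let $c_j\ge0$ satisfy
$\sum_{j\ge1}c_j/N_j<\infty$. Define $H_j$ on $\mathbb K^{N_j}$ by
\[
H_j(u',u'')=\big(H_{j-1}(u')+H_{j-1}(u'')-c_j\big)^+,\qquad
u',u''\in\mathbb K^{N_{j-1}}.
\]
There is a score $f$ such that, for all $\nu\in\M$ and $n\ge m$,
\begin{equation}\label{eq:tree1}
\nu(f)=\lim_{J\to\infty}\frac{\nu(H_J)}{N_J}\ge0,\qquad
\nu(f)\ge\frac{\nu(H_0)}m-\sum_{j\ge1}\frac{c_j}{N_j},\qquad
\var_nf\le\sum_{j:N_j>n}\frac{c_j}{N_j}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tree2}
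H_J(u_{[1,N_J]})=\max_B\Big[\sum_{I\in B}H_0(u_I)-\sum_{j=1}^Jc_j\,\#_jB\Big],
\end{equation}
where $B$ ranges over the sets of $0$-blocks in $[1,N_J]$. The maximum is
attained at a set $B$ with $H_0(u_I)>0$ for all $I\in B$.
\end{lem}

\begin{IEEEproof}
Put $R_j(u',u'')=\min\{H_{j-1}(u')+H_{j-1}(u''),c_j\}\in[0,c_j]$ and
\[
f(u)=\frac{H_0(u_{[1-m,0]})}m-\sum_{j\ge1}\frac{R_j(u_{[1-N_j,0]})}{N_j}.
\]
The series converges uniformly, so $f$ is a score. For $n\ge m$, only the terms
with $N_j>n$ contribute to $\var_nf$. Since
$H_j(u',u'')=H_{j-1}(u')+H_{j-1}(u'')-R_j(u',u'')$, invariance gives
\[
\nu(H_j)/N_j=\nu(H_{j-1})/N_{j-1}-\nu(R_j)/N_j .
\]
Summing over $j$ proves~\eqref{eq:tree1}.

Formula~\eqref{eq:tree2} follows by induction on $J$. The empty set has value
zero, and the value of a nonempty $B$ is the sum of the values of its two
halves, minus $c_J$. Finally, removing a block with $H_0(u_I)=0$ does not
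decrease the value.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\underline{Part (a), only if}: By Lemma~\ref{lem:sign}, there is an exposing
score $f$ with memory $a$. Let $\mu(g)<0$ and take $K,C$ from
Lemma~\ref{lem:dom}. A set $A\subseteq[1,T]$ consists of at most $1+W(A)/a_1$
intervals, so
\[
S_Ag\le KS_Af+C+CW(A)/a_1 .
\]
Its complement in $[1,T]$ consists of the gaps and at most two further
intervals. Lemma~\ref{lem:tail}(i) therefore gives
$S_Af\le S_Tf+W(A)+2V(T)$. Hence
\[
\Gamma_T(g,K+C/a_1)\le KS_Tf+2KV(T)+C,
\]
and the $\mu$-mean of the right-hand side is $2KV(T)+C=o(T)$.

\underline{Part (a), if}: Fix a window function $g$ of length $L$ with
$\mu(g)<0$, and take $K$ from the gap condition. In Steps 1--3 we construct a
score $f_g$ with
\begin{equation}\label{eq:fg}
\mu(f_g)=0,\qquad\nu(f_g)\ge(\nu(g)-1)^+\ \text{ for all }\nu\in\M,\qquad
\sup_n\var_nf_g/a_n<\infty .
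\end{equation}

Step 1) For $m\ge L$ and $j\ge1$, put $d_j=a_{N_j}-a_{N_{j+1}}$. Let $f_g$ be
the score of Lemma~\ref{lem:tree} for
\[
c_j=3KN_jd_j,\qquad
H_0=\Big(\sum_{t=L}^mg\circ q^t-L\|g\|-KV(2m)\Big)^+ .
\]
By~\eqref{eq:tree1}, $\var_nf_g\le3Ka_n$ for $n\ge m$, $\nu(f_g)\ge0$, and
\[
\nu(f_g)\ge\nu(g)-\frac{2L\|g\|+KV(2m)}m-3Ka_{2m}.
\]
Fixing $m$ large enough gives the last two properties in~\eqref{eq:fg}.

Step 2) We compare the gap penalty with the penalty in~\eqref{eq:tree2}. If
$N_j<k\le N_{j+1}$ with $j\ge1$, then
$a_k\le a_{N_j}=\sum_{i\ge1}d_i\mathbf 1\{k\le2N_i\}$. Summing over $k$ gives
\[
V(n)\le V(2m)+\sum_{j\ge1}d_j\min(n,2N_j).
\]
Let $A$ be the union of a set $B$ of $0$-blocks in $[1,N_J]$. It has at most
$|B|$ gaps. For $j\le J$, each of the first $\min(|G|,2N_j)$ points of a gap
$G$ lies in a $j$-block that meets $A$, or in one of the two $j$-blocks
following such a block. Hence $\sum_G\min(|G|,2N_j)\le3N_j\,\#_jB$. For $j>J$,
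the same sum is at most $N_J$. Therefore
\begin{equation}\label{eq:compare}
KW(A)\le KV(2m)|B|+\sum_{j=1}^Jc_j\,\#_jB+Ka_{N_{J+1}}N_J .
\end{equation}

Step 3) Take a maximizer $B$ in~\eqref{eq:tree2} on whose blocks $H_0$ is
positive. For $I\in B$ we have $H_0(u_I)\le S_Ig(u)-KV(2m)$.
With~\eqref{eq:compare}, this gives
\[
H_J\le\Gamma_{N_J}(g,K)+Ka_{N_{J+1}}N_J .
\]
The gap condition yields $\mu(H_J)/N_J\to0$, that is, $\mu(f_g)=0$.

Step 4) Let $(g_i)_{i\ge1}$ be uniformly dense in the set of window functions
with negative $\mu$-mean. Put
\[
f=\sum_{i\ge1}2^{-i}f_{g_i}/C_i,\qquad
C_i=1+\|f_{g_i}\|+\sup_n\var_nf_{g_i}/a_n .
\]
Then $f$ is a score with memory $a$, and $\mu(f)=0$. If $\nu\ne\mu$, there is a
window function $g$ with $\mu(g)=-1$ and $\nu(g)=2$. Thus $\nu(g_i)>1$ for some
$i$, and~\eqref{eq:fg} gives $\nu(f)>0$. So $f$ is exposing, and hence
complete.

\underline{Part (a), existence of a profile}: Jenkinson's theorem
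\cite[Th.~1]{Jen} states that every ergodic measure of a continuous self-map of
a compact metric space is the unique invariant measure maximizing the integral
of some continuous function. Apply it to the space of pasts $(u_t)_{t\le0}$ and
the map that deletes the latest sample. The invariant measures of this map
correspond to those in $\M$. Changing sign and adding a constant gives an
exposing score, which has memory $a$ for some $a$.

\underline{Part (b)}: We may assume that $f$ is exposing. Let $z$ be weakly
stealthy. Since $f$ is a uniform limit of window functions,
$\E S_Tf(z)/T\to\mu(f)=0$. Also $S_Tf(z)/T\ge-V(T)/T\to0$, by
Lemma~\ref{lem:tail}(i) for a profile of $f$. Hence~\eqref{eq:one} holds in
$L^1$, and so in probability.

Suppose that~\eqref{eq:one} holds in probability. Lemma~\ref{lem:dom}, applied
to $\pm(g-\mu(g))-\epsilon$ for each $\epsilon>0$, shows that
$S_Tg(z)/T\to\mu(g)$ in probability for every window function $g$. At a
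continuity point $\rho$, the indicator of the orthant lies between two window
functions whose $\mu$-means are arbitrarily close. So~\eqref{eq:cdf} holds in
probability.

If~\eqref{eq:cdf} holds in probability, then $\E F_T^{(L)}\to F_\star^{(L)}$ at
continuity points, by bounded convergence. The averaged laws of the blocks of
length $L$ thus converge weakly to $\mu_L$, and $z$ is weakly stealthy. The
last assertion of (b) follows from the definition of completeness.
\end{IEEEproof}

\begin{rem}
The equivalence between the gap condition and the existence of an exposing
score with memory $a$ uses only that $\mathbb K$ is compact and metrizable. It
therefore answers the question in \cite[\S1]{Boc} for full shifts and the
regularity classes $\var_nf=O(a_n)$.
\end{rem}

\subsection{The stationary linear Gaussian case}\label{sub:gauss}

Let~\eqref{eq:sys} be the steady-state system
\begin{equation}\label{eq:lin}
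x_{t+1}=\mathbf Ax_t+w_t,\qquad y_t=\mathbf Cx_t+v_t,
\end{equation}
where $\mathbf A$ has spectral radius less than one, $w$ and $v$ are
independent i.i.d.\ centered Gaussian sequences, and the covariance $\mathbf R$
of $v_t$ is positive definite. The case $\mathbf C=0$, $\mathbf R=\mathbf I$
covers a detector fed with normalized Kalman innovations, as in
\cite[Cor.~1]{MSFL}.

If an attack generates $\nu\in\M$, the average in~\eqref{eq:one} converges to
the \emph{drift} $\nu(f)$. The KL rate of $\nu$ is
\[
h(\nu)=\liminf_{n\to\infty}\tfrac1n\KL(\nu_n\|\mu_n)\in[0,\infty].
\]
Let $\mathcal F_\kappa$ be the set of exposing scores with
$\limsup_nn\var_nf\le\kappa$.

\begin{thm}\label{thm:gauss}
For the system~\eqref{eq:lin}, the following hold.
\begin{enumerate}
\item[(a)] A complete score with memory $a$ exists if and only if
\begin{equation}\label{eq:log}
\liminf_{n\to\infty}V(n)/\log n>0 .
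\end{equation}
\item[(b)] For every $\kappa\in(0,\infty)$ and every nonempty compact set
$\mathcal C\subseteq\M$,
\[
\sup_{f\in\mathcal F_\kappa}\ \min_{\nu\in\mathcal C}\nu(f)
=\kappa\inf_{\nu\in\mathcal C}h(\nu).
\]
\end{enumerate}
\end{thm}

The next two lemmas do not assume~\eqref{eq:lin}, and they are used again in
Section~\ref{sec:examples}. The first is a summation test in the spirit
of~\cite{Chan}. Its second hypothesis is a form of hypermixing~\cite{CK}.

\begin{defn}
We call $\mu$ \emph{$(p,\ell)$-decoupled} if
$\mu(\prod_iP_i)\le\prod_i\mu(P_i^p)^{1/p}$ whenever the $P_i$ are finitely
many bounded nonnegative measurable functions, depending on finite time
intervals with at least $\ell$ samples between any two of them.
\end{defn}

\begin{lem}\label{lem:suff}
Suppose that, for every window function $g$, there is $C_g$ such that
\begin{equation}\label{eq:subg}
\mu(e^{\theta S_Ag})\le e^{(\theta\mu(g)+C_g\theta^2)|A|}
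\quad\text{for all finite $A$ and all }\theta>0 .
\end{equation}
Then~\eqref{eq:log} implies the gap condition. The bound~\eqref{eq:subg} holds
if $\mu$ is $(2,\ell)$-decoupled for some $\ell$.
\end{lem}

\begin{IEEEproof}
If $\mu(g)<0$, choose $\theta,\delta>0$ such that
$\mu(e^{\theta S_Ag})\le e^{-\delta|A|}$ for all $A$. By~\eqref{eq:log}, there
is $c>0$ with $V(n)\ge c\log(n+1)$ for all $n$. So
$\tau=e^{-\delta}\sum_{n\ge0}e^{-\theta KV(n)}<1$ for large $K$. A nonempty set
is determined by its first element and the numbers of samples skipped between
successive elements. Hence
\[
\mu\big(e^{\theta\Gamma_T(g,K)}\big)
\le\sum_{A\subseteq[1,T]}e^{-\delta|A|-\theta KW(A)}\le1+\frac T{1-\tau}.
\]
Jensen's inequality gives $\mu(\Gamma_T(g,K))=O(\log T)$.

For the last claim, let $g$ have length $L$, and split $A$ into its residue
classes $A_i$ modulo $s=L+\ell$. H\"older's inequality, decoupling and
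Hoeffding's lemma give
\[
\mu(e^{\theta S_Ag})\le\prod_{i=1}^s\mu(e^{s\theta S_{A_i}g})^{1/s}
\le\mu(e^{2s\theta g})^{|A|/(2s)}
\le e^{(\theta\mu(g)+s\|g\|^2\theta^2)|A|},
\]
which is~\eqref{eq:subg}.
\end{IEEEproof}

\begin{lem}\label{lem:nec}
Suppose that a complete score with memory $a$ exists.
\begin{enumerate}
\item[(i)] If $\nu\in\M\setminus\{\mu\}$ and $\mu_n\ge p_n\nu_n$ for all large
$n$, with numbers $p_n>0$, then $\liminf_nV(n/p_n)/n>0$.
\item[(ii)] Let $y_t=\mathsf G(x_t,v_t)$, where $x$ is stationary, $v$ is
i.i.d.\ and independent of $x$, and $y_t$ is not independent of $v_t$.
Then~\eqref{eq:log} holds.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) Let $f$ be exposing with memory $a$, and put $\delta=\nu(f)>0$ and
$c=\delta/(4\|f\|)$. For large $n$ we have $V(n)\le\delta n/4$, so
$\nu(\tilde S_nf)\ge3\delta n/4$. Since $\tilde S_nf\le n\|f\|$, it follows that
$\nu\{\tilde S_nf\ge\delta n/2\}\ge c$. Hence
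$\mu\{S_nf\ge\delta n/4\}\ge cp_n$. Lemma~\ref{lem:tail}(ii) gives
$\delta n/4\le V(n/(cp_n))\le V(n/p_n)/c$.

(ii) There is a Borel set $E$ with $\lambda=\Pb(v_t\in E)>0$ such that
conditioning on $v_t\in E$ changes the law of $y_t$. Let $\nu$ be the law of
the output when the $v_t$ are i.i.d.\ with this conditional distribution. Then
$\nu\ne\mu$ and $\mu_n\ge\lambda^n\nu_n$. By (i),
$\liminf_nV((2/\lambda)^n)/n>0$. Since $V$ is increasing, \eqref{eq:log}
follows.
\end{IEEEproof}

We also use the Donsker--Varadhan formula \cite[Lemma~1.4.3]{DE}:
\begin{equation}\label{eq:dv}
\KL(\nu_n\|\mu_n)=\sup\big\{\nu_n(\psi)-\log\mu_n(e^\psi):\
\psi\text{ continuous on }\mathbb K^n\big\}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
Step 1) We show that, for every $p>1$, $\mu$ is $(p,\ell)$-decoupled for some
$\ell$. Chen, Dafnis and Paouris proved the following \cite[Th.~1]{CDP}. Let
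$(\zeta_i)$ be finitely many centered jointly Gaussian vectors, with joint
covariance $\Sigma$ and block diagonal part $\Sigma_0$. If
$\Sigma\le p\Sigma_0$ in the semidefinite order, then
$\E\prod_iP_i(\zeta_i)\le\prod_i(\E P_i(\zeta_i)^p)^{1/p}$ for all measurable
$P_i\ge0$.

Take for $\zeta_i$ the outputs on intervals separated by at least $\ell$
samples. Then $\Sigma_0\ge\lambda_{\min}(\mathbf R)\mathbf I$. Bounding by
block row sums,
\[
\|\Sigma-\Sigma_0\|_{\rm op}\le\sum_{|k|>\ell}\|\E y_ky_0^\top\|_{\rm op},
\]
which tends to zero as $\ell\to\infty$ because $\mathbf A$ is stable. So
$\Sigma\le p\Sigma_0$ for large $\ell$. Part (a) now follows from
Theorem~\ref{thm:main} and Lemmas~\ref{lem:suff} and~\ref{lem:nec}(ii).

Step 2) We prove the upper bound in (b). Let $f\in\mathcal F_\kappa$ and
$\gamma>\kappa$. For the profile $a_n=\max(\var_nf,\gamma/n)$, there is $C$
with $V(s)\le\gamma\log s+C$ for $s\ge1$. Lemma~\ref{lem:tail}(ii) gives
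$\mu\{S_nf\ge b\}\le ne^{(C-b)/\gamma}$. Hence
\[
\mu(e^{S_nf/\gamma})\le1+\frac1\gamma\int_0^{n\|f\|}
e^{b/\gamma}\mu\{S_nf\ge b\}\,db=O(n^2).
\]
Apply~\eqref{eq:dv} to $\psi=\tilde S_nf/\gamma$. Since
$\|S_nf-\tilde S_nf\|=O(\log n)$, we obtain
$n\nu(f)/\gamma\le\KL(\nu_n\|\mu_n)+O(\log n)$. Dividing by $n$, taking the
lower limit, and letting $\gamma\downarrow\kappa$ gives
$\nu(f)\le\kappa h(\nu)$.

Step 3) We turn to the lower bound. By (a), there is an exposing score
$f_\ast$ with $\var_nf_\ast\le\kappa/n$. This settles the case
$\inf_{\mathcal C}h=0$. Otherwise, fix $0<r<\inf_{\mathcal C}h$,
$0<\gamma<\kappa$ and $p>1$, and take $\ell$ from Step 1. Choose $\eta>0$ with
\[
c:=\gamma\log(2+\eta)<\kappa\log2 .
\]
By~\eqref{eq:dv}, for each $\nu\in\mathcal C$ there are $L$ and a continuous
$\psi$ on $\mathbb K^L$ with $\mu_L(e^\psi)=1$ and $\nu_L(\psi)>r(L+\ell)$. The
last inequality defines an open set of measures. So finitely many pairs
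$(\psi_i,L_i)$, $1\le i\le k$, serve all of $\mathcal C$.

In $[1,m]$, place $\lfloor m/(L_i+\ell)\rfloor$ successive windows of length
$L_i$, each followed by $\ell$ unused samples. Let $\Psi_i$ be the sum of
$\psi_i$ over these windows, and put
\[
Y=\gamma\Big(\frac1p\max_{i\le k}\Psi_i-\log\frac k\eta\Big).
\]
Let $f_m$ be the score of Lemma~\ref{lem:tree} for $H_0=Y^+$ and $c_j=c$.
By~\eqref{eq:tree1}, uniformly in $\nu\in\mathcal C$,
\begin{equation}\label{eq:drift}
\nu(f_m)\ge(\nu(Y)-c)/m\ge\gamma r/p-O(1/m).
\end{equation}

Step 4) We show that $\mu(f_m)=0$. Let $B$ be a finite set of $0$-blocks, and
choose an index $i(I)$ for each $I\in B$. Any two of the windows involved in
$\sum_{I\in B}\Psi_{i(I)}(u_I)$ are separated by at least $\ell$ samples.
Decoupling therefore gives
$\mu(\exp(p^{-1}\sum_{I\in B}\Psi_{i(I)}(u_I)))\le1$. Summing over the
$k^{|B|}$ choices,
\[
\mu\Big(\exp\sum_{I\in B}Y(u_I)/\gamma\Big)\le\eta^{|B|}.
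\]
By~\eqref{eq:tree2} and the last assertion of Lemma~\ref{lem:tree},
$\mu(e^{H_J/\gamma})\le1+Z_J$, where
\[
Z_J=\sum_{B\ne\emptyset}\eta^{|B|}(2+\eta)^{-\sum_{j=1}^J\#_jB}
\]
and $B$ ranges over sets of $0$-blocks in $[1,N_J]$. Splitting $B$ into halves
gives $Z_J=(2Z_{J-1}+Z_{J-1}^2)/(2+\eta)$. As $Z_0=\eta$, we get $Z_J=\eta$ for
all $J$. Thus $\mu(H_J)$ is bounded, and $\mu(f_m)=0$.

Step 5) We obtain the exact memory constant by averaging over $m$. Put
\[
\bar f=\sum_{m=m_0}^{2m_0-1}\log_2(1+1/m)\,f_m .
\]
The weights equal $(\log2)^{-1}\int_m^{m+1}ds/s$ and sum to one. For
$n\ge2m_0$, \eqref{eq:tree1} gives
\[
\var_n\bar f\le\frac{c(1+1/m_0)}{\log2}\sum_{j\ge1}\int_{m_0}^{2m_0}
\frac{\mathbf 1\{2^js>n\}}{2^js^2}\,ds
=\frac{c(1+1/m_0)}{\log2}\int_n^\infty\frac{ds}{s^2}
=\frac{c(1+1/m_0)}{n\log2}.
\]
For large $m_0$, the constant is less than $\kappa$. Also $\mu(\bar f)=0$, and
$\nu(\bar f)\ge0$ for all $\nu\in\M$. Hence
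$\bar f+\epsilon f_\ast\in\mathcal F_\kappa$ for small $\epsilon>0$.
By~\eqref{eq:drift}, its drift on $\mathcal C$ is at least
$\gamma r/p-O(1/m_0)$. Let $m_0\to\infty$, and then $\gamma\uparrow\kappa$,
$p\downarrow1$ and $r\uparrow\inf_{\mathcal C}h$.
\end{IEEEproof}

\begin{rem}
Step 2 does not use~\eqref{eq:lin}. The bound $\nu(f)\le\kappa h(\nu)$ for
$f\in\mathcal F_\kappa$ thus holds for every AMS ergodic output.
\end{rem}

\section{Nonlinear examples for Theorem~\ref{thm:main}}\label{sec:examples}

We evaluate the gap condition for two classes of nonlinear systems. The first
has the same threshold as~\eqref{eq:lin}. The second shows that the threshold
depends on the system.

\subsection{Geometrically ergodic systems}

\begin{cor}
Let $x$ be a stationary, irreducible, aperiodic and geometrically ergodic
Markov chain. Let $y_t=\mathsf G(x_t,v_t)$, where $v$ is i.i.d.\ and
independent of $x$, and $y_t$ is not independent of $v_t$. A complete score
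with memory $a$ exists if and only if~\eqref{eq:log} holds.
\end{cor}

\begin{IEEEproof}
Necessity is Lemma~\ref{lem:nec}(ii). The chain $(x_t,v_t)$ has the four
properties assumed of $x$. For such a chain, Dedecker and Gou\"ezel~\cite{DG}
proved that there is $C$ with
\[
\Pb(|\Psi-\E\Psi|>s)\le2\exp\Big(-s^2\Big/\Big(C\sum_il_i^2\Big)\Big),\qquad s>0,
\]
for every measurable function $\Psi$ of finitely many states that changes by at
most $l_i$ when the $i$-th state is changed. For $\Psi=S_Ag(y)$, with $g$ of
length $L$, we can take $\sum_il_i^2\le4L^3\|g\|^2|A|$. The equivalence of
sub-Gaussian tail and moment generating function bounds gives~\eqref{eq:subg}.
Now apply Lemma~\ref{lem:suff} and Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{Systems with persistent disturbances}

Consider, in steady state, the scalar system
\begin{equation}\label{eq:dist}
x_{t+1}=\max(x_t-1,w_t),\qquad y_t=\mathbf 1\{x_t\ge1\}+v_t .
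\end{equation}
Thus $x_t\ge1$ exactly when $w_s\ge t-s$ for some $s<t$: a disturbance started
at time $s$ lasts for a time $w_s$. The $v_t$ are i.i.d.\ $\mathcal N(0,1)$.
The durations are $w_t=\phi(\xi_t)$, where the $\xi_t$ are i.i.d.\ standard
exponential and independent of $v$. The function
$\phi:[0,\infty)\to[0,\infty)$ is convex, with $\phi(0)=0$ and
$0<\E w_t<\infty$. The output is a stationary function of an i.i.d.\ sequence,
so it is ergodic. Put
\[
\Lambda(n)=\E\max_{1\le t\le n}w_t,\qquad\pi(b)=\E(w_t-b)^+ .
\]
Then $\Lambda(n)=o(n)$, and $\pi$ is positive and decreases to zero.

\begin{cor}\label{cor:dist}
For the system~\eqref{eq:dist}, a complete score with memory $a$ exists if and
only if $\liminf_nV(n)/\Lambda(n)>0$.
\end{cor}

\begin{IEEEproof}
\underline{Only if}: Let $\nu$ be the i.i.d.\ $\mathcal N(1,1)$ law. Since
$\Pb(x_t<1)=\prod_{k\ge1}\Pb(w_0<k)>0$, we have $\nu\ne\mu$. The event that
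$w_{-k}\ge n+k$ for some $k\ge0$ has probability at least $1-e^{-\pi(n)}$.
Given this event, $(y_1,\dots,y_n)$ has law $\nu_n$. So
$\mu_n\ge\frac12\pi(n)\nu_n$ for large $n$. By Lemma~\ref{lem:nec}(i), there is
$c>0$ with $V(n/\pi(n))\ge cn$ for large $n$. For large $N$, let $n$ be the
largest integer with $n/\pi(n)\le N$. Then $V(N)\ge cn$, while
$\Lambda(N)\le n+1+N\pi(n+1)\le2(n+1)$.

\underline{If}: Let $\Lambda(n)\le CV(n)$ for all $n\ge1$. We verify the gap
condition, working with two-sided processes.

Step 1) Fix $b\ge0$ and put $X_t=(w_t-b)^+$. By convexity,
$X_t=\int(\xi_t-s)^+\sigma(ds)$ for a measure $\sigma$ on $[0,\infty)$. Put
$U(n)=\int\log(1+ne^{-s})\,\sigma(ds)$. The inequality
$(1-\lambda)^n\le1/(1+n\lambda)$, for $0\le\lambda\le1$, gives
\[
\E\Big(\max_{1\le t\le n}\xi_t-s\Big)^+
=\int_s^\infty\big[1-(1-e^{-r})^n\big]dr\ge\log(1+ne^{-s}).
\]
Hence $U(n)\le\E\max_{1\le t\le n}X_t$. In particular,
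\begin{equation}\label{eq:U}
U(n)\le\Lambda(n),\qquad U(1)\le\pi(b).
\end{equation}
For $b=0$, the bound $\log(1+ne^{-s})\ge e^{-s}\log(1+n)$ gives
$\Lambda(n)\ge\log(1+n)\,\E w_0$. So~\eqref{eq:log} holds.

Step 2) For a finite set $A$, let $n_i$ denote the differences between its
successive elements. With $\lambda=e^{-s}$, put
\[
\Delta_s=\max_{A\subseteq[1,T]}\Big[\sum_{t\in A}(\xi_t-s)^+
-10\sum_i\log(1+\lambda n_i)\Big].
\]
By subadditivity, removing a point from $A$ does not increase the penalty. So
we may restrict to sets on which $\xi_t>s$. We have
$\E[e^{(\xi_t-s)/2};\xi_t>s]=2\lambda$ and
$\sum_{n\ge1}2\lambda(1+\lambda n)^{-5}\le\frac12$. Summing over $A$ as in
Lemma~\ref{lem:suff} gives $\E e^{\Delta_s/2}\le1+4\lambda T$. Thus
$\E\Delta_s\le8\log(1+\lambda T)$. Integrate with respect to $\sigma$, and use
$U(n_i)\le U(1)+U(n_i-1)$ and~\eqref{eq:U}. Writing $X(A)=\sum_{t\in A}X_t$, we
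get
\begin{equation}\label{eq:long}
\E\max_{A\subseteq[1,T]}\big[X(A)-10\pi(b)|A|-10CW(A)\big]\le8\Lambda(T)=o(T).
\end{equation}

Step 3) Let $g$ be a window function of length $L$, scaled so that
$\|g\|\le1$, with $\mu(g)=-3\delta<0$. Choose $b\ge L$ with
$70\pi(b)\le\delta$. Let $y'$ be the output obtained when every $w_s>2b$ is
replaced by zero. Let $I_s$ be the set of integers between $s$ and $s+w_s+L-1$
if $w_s>2b$, and let $I_s=\emptyset$ otherwise. Then $|I_s|\le3X_s$, and
$g(q^ty)=g(q^ty')$ for $t\notin\bigcup_sI_s$.

A given time lies in $\bigcup_sI_s$ with probability at most
$\E|I_0|\le3\pi(b)$. So $\E g(y')\le-2\delta$. The process $y'$ is stationary
and finitely dependent, hence $(2,\ell)$-decoupled for some $\ell$.
Lemma~\ref{lem:suff} gives $K'$ with
\begin{equation}\label{eq:short}
\E\,\Gamma_T(g+\delta,K')(y')=o(T).
\end{equation}
The number $Q_T$ of points of $[1,T]$ in $\bigcup_{s\le0}I_s$ satisfies
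$\E Q_T\le\sum_{t=1}^T\E(|I_0|-t)^+=o(T)$.

Step 4) Given $A\subseteq[1,T]$, let $A'$ be the union of $A$ with all the sets
$I_s\cap[1,T]$, $s\ge1$, that meet $A$. Every maximal interval of $A'$ meets
$A$. So the gaps of $A'$ lie in distinct gaps of $A$, and $W(A')\le W(A)$. Each
added interval contains its starting point $s$, so the added intervals have
total length at most $3X(A')$. Therefore $|A|\ge|A'|-3X(A')$ and, as
$3\delta\le1$,
\begin{align*}
S_Ag(y)&\le S_A(g+\delta)(y')-\delta|A|+6X(A')+2Q_T\\
&\le S_A(g+\delta)(y')+7\big[X(A')-10\pi(b)|A'|\big]+2Q_T .
\end{align*}
By~\eqref{eq:long} and~\eqref{eq:short}, $\mu(\Gamma_T(g,K'+70C))=o(T)$.
Theorem~\ref{thm:main} completes the proof.
\end{IEEEproof}

For Weibull durations, $\phi(s)=s^\beta$ with $\beta\ge1$, the threshold
$\Lambda(n)$ has order $(\log n)^\beta$. For Pareto durations,
$\phi(s)=e^{\beta s}-1$ with $0<\beta<1$, it has order $n^\beta$. In the latter
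case, memory $n^{-\alpha}$, $\alpha>0$, is possible exactly when
$\alpha\le1-\beta$.

\begin{rem}
No profile serves all ergodic systems. Given $a$, choose increasing integers
$n_k$ with $V(n_k)\le4^{-k}n_k$, and let
$\phi(s)=\sum_{k\ge1}2^{-k}n_k(s-\log n_k)^+$. Then $\E w_t=1$,
and~\eqref{eq:U} gives $\Lambda(n_k)\ge2^{-k}n_k\log2$. By
Corollary~\ref{cor:dist}, there is no complete score with memory $a$.
\end{rem}

\section{Attack detection algorithm}\label{sec:alg}

Lemma~\ref{lem:tail} provides alarm thresholds that depend only on the profile.
Fix an exposing score $f$ with memory $a$ and a level $\alpha\in(0,1)$. Raise
an alarm at the first time $T$ at which
\begin{equation}\label{eq:alarm}
\sum_{t=1}^Tf(q^tz)>V(T)+V\big(T^2(T+1)/\alpha\big).
\end{equation}

\begin{prop}
Let $y$ be stationary and ergodic. If $z=y$, the probability of ever raising an
alarm is at most $\alpha$. If $V(n)=o(n^{1/3})$, every signal that
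violates~\eqref{eq:cdf} raises an alarm in finite time.
\end{prop}

\begin{IEEEproof}
Lemma~\ref{lem:tail}(ii) implies $\mu\{S_Tf>V(T/p)\}\le p$ for $0<p<1$. When
$z=y$, the left-hand side of~\eqref{eq:alarm} is distributed as
$\tilde S_Tf\le S_Tf+V(T)$ under $\mu$. Take $p=\alpha/(T(T+1))$ and sum over
$T$.

If a signal $u$ violates~\eqref{eq:cdf}, completeness and
Lemma~\ref{lem:tail}(i) give $\limsup_TS_Tf(u)/T>0$. The threshold
in~\eqref{eq:alarm} is $o(T)$, so it is crossed.
\end{IEEEproof}

For the system~\eqref{eq:lin} one may take $a_n=1/n$. The threshold is then
$O(1+\log(T/\alpha))$.

\section{Conclusion}\label{sec:concl}

For an AMS ergodic output, the family of tests in~\cite{MSFL} can be replaced
by one time average with a prescribed memory if and only if the nominal law
satisfies the gap condition. Convergence of this average in probability
characterizes weak stealthiness. We evaluated the condition for three classes
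of systems. For the linear Gaussian class, the best achievable drift is the
memory constant times the KL rate of the attack. The scores we construct are
infinite series, and we have not studied their numerical performance.

\end{document}
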